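\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Sign}{Sign}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Sharp Limits on the Actuator Order for Chattering Reduction via Dynamic Sliding Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a scalar integrator with a stable all-pole actuator of order $r$ and unknown time constant, under first-order sliding mode control with a linear dynamic sliding manifold and its equivalent control. The manifold may have any order, but must satisfy the linear stability constraints for every time constant. For disturbances at the actuator input with any given bound below the relay gain, we prove that oscillations along the manifold can be made arbitrarily small on any compact range of time constants if $r\le3$. For $r\ge4$, under a genericity condition if $r\ge5$, this is impossible: every such manifold admits an exact periodic solution with amplitude bounded below, for a suitable time constant and disturbance. Without disturbances, the ultimate bound of all solutions can be made arbitrarily small on compact ranges up to $r=4$. For $r\ge5$ the harmonic balance amplitude is bounded below. For sufficiently many equal lags, so is the amplitude of an exact undisturbed oscillation at some time constant in a fixed range.
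\end{abstract}

\section{Introduction}
Ideal sliding mode control (SMC) rejects every matched disturbance that is smaller than the relay gain~\cite{shtessel}. An actuator of relative degree two or more replaces the sliding motion by chattering~\cite{boikofridman}, with an error of the order of the actuator time constant~\cite{levantfridman}. Remedies include observers~\cite{leeutkin} and linear compensators designed from a frequency response model~\cite{boiko,rosales}. A further option is the dynamic sliding manifold (DSM) of Young and \"Ozg\"uner~\cite{young}, which Krupp and Shtessel~\cite{krupp} applied to unmodeled dynamics.

The closest earlier work is that of N\"other, Watermann and Reger~\cite{source}. They treat an integrator with a critically damped second-order actuator and no disturbance. Using harmonic balance (HB), they show that a first-order DSM lowers the chattering amplitude while the relay stays unchanged. Their parameters meet the stability constraints whatever the time constant is. They leave more general systems open. It is also left open whether the reduction holds for the exact dynamics, and whether it is compatible with disturbance rejection.

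In this study we determine how far this approach reaches. We allow DSMs of any order and all-pole actuators of any order $r$, and we keep the requirement of stability for every time constant. Two thresholds appear.
\begin{itemize}
\item \emph{With disturbances, the limit is $r=3$.} The exact amplitude of motions along the manifold can be made arbitrarily small, for every disturbance bound below the gain and every compact range of time constants, if and only if $r\le3$ (Theorems~\ref{th:three} and~\ref{th:four}). For $r\ge5$ we exclude a nongeneric set of actuators.
\item \emph{Without disturbances, the limit for the HB amplitude is $r=4$} (Theorems~\ref{th:global} and~\ref{th:five}). Up to $r=4$ the reduction also holds for all exact solutions. For sufficiently many equal lags the obstruction is exact as well (Theorem~\ref{th:exact}).
\end{itemize}
The cause is that the equivalent control closes a linear loop around the actuator. For $r\ge3$, stability of this loop for all time constants bounds the gain of the manifold and limits its sustained phase lead to $270^\circ$. The main difficulty is to deduce exact oscillations from this, since a DSM of unrestricted order can have sharp resonances at the harmonics of the relay output.

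Phase lead as a remedy for chattering is classical~\cite{boiko}. Our upper bounds use Popov and Zames--Falb multipliers~\cite{zames}. The periodic solutions are based on Tsypkin's switching conditions~\cite{tsypkin} and on estimating the higher harmonics, as in~\cite{mees}. Obtaining a limit from stability over a whole parameter range is familiar from the delay margin~\cite{middleton}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:given} gives a criterion for exact oscillations. Section~\ref{sec:dsm} contains the main results. An example follows in Section~\ref{sec:example} and conclusions in Section~\ref{sec:conclusion}.

\section{Problem Statement}\label{sec:problem}
With $\partial=\mathrm d/\mathrm dt$, consider the plant and actuator
\begin{equation}
\dot x=u,\qquad P(\tau\partial)u=u_{\mathrm a}+d,\qquad P(s)=1+p_1s+\dots+p_rs^r .
\end{equation}
Here $P$ is a real Hurwitz polynomial of degree $r\ge1$, the time constant $\tau>0$ is unknown, and $d$ is a measurable disturbance. Only $x$ is measured. The case in~\cite{source} is $P(s)=(1+s)^2$, $d=0$. A DSM of order $n$ is given by
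\begin{equation}
\dot z=Fz+gx,\qquad \sigma=h^\top z+x,\qquad C(s)=1+h^\top(sI-F)^{-1}g
\end{equation}
with $z\in\mathbb R^n$. Imposing $\dot\sigma=-K\sign(\sigma)$, $K>0$, on the nominal plant without actuator gives
\begin{equation}
u_{\mathrm a}=-Kv-h^\top(Fz+gx),\qquad v\in\Sign(\sigma),
\end{equation}
where $\Sign(0)=[-1,1]$, so that solutions are those of Filippov~\cite{filippov}. With $w=Kv-d$ the loop reads
\begin{equation}\label{eq:loop}
\dot\sigma+(P(\tau\partial)-1)\dot x=-w .
\end{equation}
Regarding $w$ as an input yields the partially closed loop $\sigma=-Gw$, $x=-G_xw$, where
\begin{equation}
G_x(s)=\frac1{s\,(C(s)+P(\tau s)-1)},\qquad G=CG_x .
\end{equation}

We call the DSM \emph{admissible} if $F$ and $F-gh^\top$ are Hurwitz and
\begin{equation}\label{eq:adm}
C(s)+P(\tau s)-1\neq0\qquad\text{for all }\Real s\ge0\text{ and all }\tau>0 .
\end{equation}
These are the three stability constraints of~\cite{source}, imposed for every $\tau$. The partially closed loop then has a simple eigenvalue at zero and is otherwise exponentially stable. When we specify only $C$, a minimal realization is meant.

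We use three amplitudes.
\begin{itemize}
\item $\hat x(\tau,D,R)$ is the supremum of $\limsup_{t\to\infty}|x(t)|$ over all $|d|\le D$ and all \emph{motions along the manifold}. These are the solutions for which, from some time on, $\sigma$ has a zero in every interval of length $R$.
\item $\hat x_0(\tau)$ is the supremum of $\limsup_{t\to\infty}|x(t)|$ over \emph{all} solutions with $d=0$.
\item $\hat x_{\mathrm{HB}}(\tau)$ is the supremum of $\frac{4K}\pi|G_x(i\omega)|$ over all $\omega>0$ with $G(i\omega)<0$, and zero if there is no such $\omega$.
\end{itemize}
The question is whether admissible DSMs can make these amplitudes arbitrarily small on a given compact interval $\mathcal I\subset(0,\infty)$ of time constants.

We write $Q(s)=(P(s)-1)/s$ and $q(s)=\tau Q(\tau s)=\sum_k q_ks^k$. The peak-to-peak gain of a stable transfer function is $\|\cdot\|_1$. Relations between signals that involve stable transfer functions hold up to exponentially decaying terms, and exactly for solutions starting at rest. Positive constants $c,\kappa$ may change from line to line.

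\section{Chattering Analysis for a Given Sliding Manifold}\label{sec:given}
Admissibility is invariant under $C(s)\mapsto C(ts)$, $t>0$, which corresponds to rescaling time. For the static manifold $C=1$, scaling shows that $\hat x_0$ and $\hat x_{\mathrm{HB}}$ are proportional to $K\tau$. For instance, $\hat x_{\mathrm{HB}}=2K\tau/\pi$ in~\cite{source}. A lower bound proportional to $K\tau$ therefore means that at most a constant factor can be gained.

HB neglects the higher harmonics. The following criterion retains them.

\begin{lemma}\label{le:periodic}
Fix an admissible DSM and $\omega>0$. Let $\tau$ and the coefficients of a bounded function $w(\phi)=\sum_{j=1,3,\dots}\Imag(w_je^{ij\phi})$ depend continuously on a parameter in a compact interval. Put $\sigma_j=-G(ij\omega)w_j$. Assume that
\begin{equation}\label{eq:dom}
\Real\sigma_1>0,\qquad \sum_{j\ge3}j|\sigma_j|\le\tfrac34|\sigma_1|
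\end{equation}
throughout the interval. Assume also that at its endpoints $\Imag\sigma_1$ has opposite signs and $|\Imag\sigma_1|\ge\sum_{j\ge3}|\sigma_j|$. Then, for some parameter value, the loop with $d(t)=K\sign(\sin\omega t)-w(\omega t)$ has a $2\pi/\omega$-periodic solution with
\[
\sign\sigma(t)=\sign(\sin\omega t),\qquad \max|x|\ge\tfrac\pi4|G_x(i\omega)w_1| .
\]
\end{lemma}
\begin{proof}
The partially closed loop has a periodic response to $w(\omega t)$ with output $\sigma(\phi)=\sum\Imag(\sigma_je^{ij\phi})$. By the intermediate value theorem, $\sigma(0)=0$ for some parameter value. There $|\Imag\sigma_1|\le|\sigma_1|/4$, hence $\Real\sigma_1>\frac34|\sigma_1|$. For odd $j$ and $0<\phi<\pi$,
\[
|e^{ij\phi}-\cos\phi|\le2|\sin\tfrac{j-1}2\phi|+\sin\phi\le j\sin\phi .
\]
Thus $\sigma(\phi)=\sigma(\phi)-\sigma(0)\cos\phi\ge(\Real\sigma_1-\frac34|\sigma_1|)\sin\phi>0$. Since $\sigma(\phi+\pi)=-\sigma(\phi)$, we have $w=K\sign\sigma-d$. Finally, the first harmonic of $x$ has amplitude at most $\frac4\pi\max|x|$.
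\end{proof}

\section{Dynamic Sliding Manifold}\label{sec:dsm}
\subsection{Stability Constraints}
If $F$ and $F-gh^\top$ are Hurwitz, then $\log C$ is analytic and bounded for $\Real s\ge0$ and real for $s\ge0$. Let $\psi(\omega)=\Imag\log C(i\omega)$ be the phase of the DSM, and let
\[
\Gamma=\{1-P(i\nu):\nu\ge0\}.
\]
We begin with a sufficient condition for admissibility.

\begin{lemma}\label{le:test}
Let $r\le4$. Then $Q$ is Hurwitz, and there are $\kappa_0,\beta\in(0,1]$, with $\kappa_0=1$ for $r\le3$, such that the following holds. A DSM with Hurwitz $F$ and $F-gh^\top$ is admissible if, for every $\omega>0$,
\[
|C(i\omega)|\le1,\qquad 0\le\psi(\omega)<\tfrac{3\pi}2,\qquad\text{and}\qquad |C(i\omega)|\le\kappa_0\ \text{ or }\ \psi(\omega)\le\beta .
\]
\end{lemma}
\begin{proof}
$Q$ has positive coefficients, and for $r=4$ the Hurwitz conditions for $P$ include $p_2p_3>p_1p_4$. So $Q$ is Hurwitz.

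For $r\le3$ we have $1-P(i\nu)=p_2\nu^2-i\nu(p_1-p_3\nu^2)$, with absent coefficients set to zero, and $p_1p_2>p_3$ if $r=3$. Hence the nonzero points of $\Gamma$ in the closed unit disc have arguments in $[-\pi/2,0)$. For $r=4$, the curve $\Gamma$ leaves $0$ into the fourth quadrant and tends to infinity. It meets the real axis again only where $P(i\nu)<0$. Apart from an initial arc, it therefore has positive distance from $[0,1]$. In both cases, suitable $\kappa_0,\beta$ ensure $C(i\omega)\notin\Gamma$ for $\omega>0$.

Consequently $C(s)+P(\tau s)-1$ has no imaginary zeros, and its number of right half-plane zeros does not depend on $\tau$. This number is zero, because $1+(C(s)-1)/P(\tau s)\to C(s)$ uniformly for $\Real s\ge0$ as $\tau\to0$.
\end{proof}

We turn to necessary conditions. By \eqref{eq:adm}, $C(i\omega)+P(i\nu)-1$ has a continuous argument $\vartheta(\omega,\nu)$ on $\{\omega>0,\nu\ge0\}\cup\{(0,0)\}$ with $\vartheta(\omega,0)=\psi(\omega)$. It satisfies
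\begin{equation}\label{eq:phaseG}
\arg(-G(i\omega))=\tfrac\pi2+\psi(\omega)-\vartheta(\omega,\tau\omega).
\end{equation}

\begin{lemma}\label{le:phase}
For admissible DSMs, $|\psi|\le3r\pi/2$, and $\vartheta(\omega,\nu)\to r\pi/2$ as $\nu\to\infty$, uniformly as long as $|C(i\omega)|$ is bounded. For $r=4$, the distance of $\psi(\omega)$ from $[-\pi/2,3\pi/2]$ tends to zero as $|C(i\omega)|\to0$, uniformly in the DSM and in $\omega>0$.
\end{lemma}
\begin{proof}
By \eqref{eq:adm} with $\tau=1$ and the argument principle, $\vartheta(\omega,\omega)\to r\pi/2$ as $\omega\to\infty$. A given $C$ is bounded on the axis. So for large $\nu$ and all $\omega$, the difference $\vartheta-\arg P(i\nu)$ is close to one fixed multiple of $2\pi$, which must then be zero.

Let $\zeta_1,\dots,\zeta_r$ be the roots of $P(\zeta)=1-C(i\omega)$. None lies on $i[0,\infty)$. Comparing the limits as $\nu\to\infty$ gives
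\[
\vartheta(\omega,\nu)=\sum_k\arg(i\nu-\zeta_k),\qquad \arg\in(-\tfrac\pi2,\tfrac{3\pi}2).
\]
The first two claims follow. If $r=4$ and $C(i\omega)\to0$, three roots tend to the roots of the real Hurwitz polynomial $Q$, and their total contribution at $\nu=0$ tends to zero.
\end{proof}

The values of $C$ on the positive real axis form a smoothed version of the gain. Define
\[
\alpha(t)=\frac{tC'(t)}{C(t)},\qquad f(\omega)=\frac{|C(i\omega)|}{C(\omega)},\qquad \mathrm d\mu_t=\frac{2t^2\omega\,\mathrm d\omega}{(t^2+\omega^2)^2}.
\]
Each $\mu_t$ is a probability measure on $(0,\infty)$.

\begin{lemma}\label{le:growth}
Let $r\ge3$ and $p=1/(6r)$. There are $c,M>1$, depending only on $P$, such that every admissible DSM satisfies, for all $t>0$ and $j\ge1$,
\begin{gather}
\alpha(t)=\frac2\pi\int\psi\,\mathrm d\mu_t,\label{eq:bode}\\
\int_t^{2t}(f^p+f^{-p})\,\frac{\mathrm d\omega}\omega\le c,\label{eq:moment}\\
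C(t)\le M,\qquad C(jt)\le Mj^{13/4}C(t).\label{eq:growth}
\end{gather}
\end{lemma}
\begin{proof}
The function $\arg C$ is the Poisson integral of the odd function $\psi$. The Cauchy--Riemann equations give \eqref{eq:bode}, and in particular $|\alpha|\le3r$. Since $|\arg C^{\pm p}|\le\pi/4$, we have $|C|^{\pm p}\le\sqrt2\Real C^{\pm p}$. Poisson's formula at $t$, together with $|\alpha|\le3r$, gives \eqref{eq:moment}. This is the classical argument of Zygmund, see~\cite{duren}.

For \eqref{eq:growth}, take admissible $C_n$. The functions $\log(C_n/C_n(1))$ vanish at $1$ and have uniformly bounded imaginary parts. Along a subsequence, $C_n/C_n(1)$ thus converges locally uniformly for $\Real s>0$ to a zero-free function $C_*$ that is positive on the real axis.

Suppose $C_n(1)\to0$. Fix $k>0$ and use \eqref{eq:adm} with $p_1\tau_n=kC_n(1)$. By Hurwitz's theorem, $C_*(s)+ks$ has no zeros. As $k$ is arbitrary, $|\arg(C_*(s)/s)|<\pi$, and the Schwarz lemma gives $|C_*'(1)-1|\le2$. If instead $C_n(1)\to\infty$, the choice $p_r\tau_n^r=kC_n(1)$ gives $|C_*'(1)-r|\le2$ in the same way.

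By scale invariance, there are therefore $\delta_0<1<M_0$ such that $\alpha(t)\le13/4$ wherever $C(t)\le\delta_0$, and $\alpha(t)>0$ wherever $C(t)\ge M_0$. Since $C(\infty)=1$, the second property forces $C(t)<M_0$. By the first, $t^{-13/4}\min\{C(t),\delta_0\}$ is nonincreasing. Take $M=M_0/\delta_0$.
\end{proof}

Resonances may still make $f$ large, but by \eqref{eq:moment} only on small sets. Sets of frequencies are measured by $\mathrm d\omega/\omega$. Put $b=p/8$ and $\Lambda(\omega)=\{j\ge3\text{ odd}:f(j\omega)>j^{1/4}\}$. Call $\omega$ \emph{$L$-regular} if
\begin{equation}\label{eq:regular}
L^{-1}\le f(\omega)\le L,\qquad \sum_{j\in\Lambda(\omega)}j^{b-1}\le L .
\end{equation}

\begin{lemma}\label{le:regular}
Let $r\ge3$. The measure of the frequencies in $[t,2t]$ that are not $L$-regular tends to zero as $L\to\infty$, uniformly in $t$ and in the admissible DSM. Given $\alpha_0<\alpha_1$, there is $L=L(P,\alpha_0,\alpha_1)$ such that $\alpha(t)\le\alpha_0$ implies $\psi(\omega)\le\alpha_1\pi/2$ for some $L$-regular $\omega\in[t/L,Lt]$.
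\end{lemma}
\begin{proof}
By \eqref{eq:moment}, the set of $\omega\in[t,2t]$ with $j\in\Lambda(\omega)$ has measure at most $cj^{-2b}$. The sum in \eqref{eq:regular} thus has bounded integral, and Markov's inequality gives the first claim. By \eqref{eq:bode} and the bound on $|\psi|$, the set $\{\psi\le\alpha_1\pi/2\}$ has $\mu_t$-measure bounded below. The frequencies that are irregular or outside $[t/L,Lt]$ have $\mu_t$-measure tending uniformly to zero.
\end{proof}

\subsection{Chattering Reduction}
Both designs below satisfy $|C(i\omega)|\le1$, so they do not rely on high linear gain.

\begin{theorem}\label{th:three}
Let $r\le3$, $0\le D<K$, $R>0$, and let $\mathcal I\subset(0,\infty)$ be compact. The DSM
\begin{equation}\label{eq:design3}
C(s)=\frac{(s+\lambda)(s+\varepsilon)^{r-1}}{(s+a)^r},\qquad 0<\lambda,\varepsilon<a,
\end{equation}
is admissible. If first $\varepsilon$ and then $\lambda$ is fixed sufficiently small, then
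\[
\lim_{a\to\infty}\ \sup_{\tau\in\mathcal I}\hat x(\tau,D,R)=0 .
\]
Given $D_1\ge D$ and $t_1>0$, one can choose $\lambda$ such that $\limsup_{t\to\infty}|x(t)|$ also tends to zero, uniformly over $\tau\in\mathcal I$ and all solutions that start at rest with $|d|\le D_1$ on $[0,t_1]$ and $|d|\le D$ afterwards.
\end{theorem}
\begin{proof}
Admissibility follows from Lemma~\ref{le:test}. Put
\[
\chi=\dot x+\lambda x,\quad y=(\partial+\varepsilon)^{r-1}\chi,\quad \delta=a^{-r},\quad \tilde y=\sigma/\delta=\Phi y,\quad \Phi=(1+s/a)^{-r}.
\]
Then \eqref{eq:loop} becomes
\[
q(\partial)\dot\chi=-w+e,\qquad e=\lambda q(\partial)\dot x-\delta\dot{\tilde y}.
\]

\emph{Step 1: a Lyapunov function.} With $b_1=q_1-2\varepsilon q_2$ and $b_0=q_0-\varepsilon^2q_2$, let
\[
2V=\begin{cases}
q_0y^2,&r=1,\\
q_1y^2+\varepsilon(q_0-\varepsilon q_1)\chi^2,&r=2,\\
q_2y^2+(b_0+2\varepsilon b_1)\dot\chi^2+2\varepsilon^2b_1\chi\dot\chi+\varepsilon^2b_0\chi^2,&r=3.
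\end{cases}
\]
Differentiation shows that $y\,q(\partial)\dot\chi-\dot V$ equals, respectively,
\[
0,\qquad(q_0-\varepsilon q_1)\dot\chi^2,\qquad b_1\ddot\chi^2+\varepsilon(2b_0-\varepsilon b_1)\dot\chi^2 .
\]
Fix $\varepsilon$ such that, on $\mathcal I$, $q_0>\varepsilon q_1$ if $r=2$, and $b_0>\varepsilon b_1>0$ if $r=3$. Then $\dot V\le y(e-w)$, and $V$ is positive definite in $(y,\zeta)$, where $\zeta=(\chi,\dots,\chi^{(r-2)})$ is absent for $r=1$.

Let $m=(K-D)/2$. Since $\zeta$ is the state of a stable filter driven by $y$, there is a Euclidean norm with $\partial|\zeta|_*\le-\kappa|\zeta|_*+\frac m2|y|$. Whenever $|e|\le m$, $|d|\le D$ and $|y-\tilde y|\le N$, we have $vy\ge|y|-2N$, and $U=V+|\zeta|_*$ satisfies
\begin{equation}\label{eq:iss}
\dot U\le-\tfrac m2|y|-\kappa|\zeta|_*+2KN .
\end{equation}
Write $[\,\cdot\,]$ for the essential upper limit of the modulus as $t\to\infty$. If \eqref{eq:iss} eventually holds with $N=O(1/a)$, then $[\chi]$ and $[x]\le[\chi]/\lambda$ tend to zero uniformly as $a\to\infty$.

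\emph{Step 2: motions along the manifold.} As $w$ is bounded, the stable modes and the derivative of the state are bounded. The recurrent zeros then bound $\sigma$, and hence the whole state because $C(0)\ne0$. Let $H=q/(s+\varepsilon)^{r-1}$, and let $c$ bound $\|H\|_1$ and $\|H^{-1}\|_1$ on $\mathcal I$. We have $\dot y=H^{-1}(e-w)$ and $q(\partial)\dot x=H\frac s{s+\lambda}y$. Moreover $\|\Phi\|_1=1$ and $\|(1-\Phi)/s\|_1=r/a$. Therefore
\begin{equation}\label{eq:smallgain}
[\dot y]\le c([w]+[e]),\qquad [e]\le2c\lambda[y]+\delta[\dot y],\qquad [y-\tilde y]\le\tfrac ra[\dot y].
\end{equation}
The zeros of $\sigma$ give $[\tilde y]\le R[\dot y]$, so $[y]\le(R+1)[\dot y]$ for $a\ge r$. For small $\lambda$ and large $a$, \eqref{eq:smallgain} yields $[e]<m$ and $[y-\tilde y]=O(1/a)$. Step 1 applies.

\emph{Step 3: solutions from rest.} Now \eqref{eq:smallgain} holds for essential suprema over any interval $[0,t]$. On $[0,t_1]$ we have $\sup|y|\le t_1\sup|\dot y|$. For small $\lambda$ and large $a$ this gives $U\le U_1$ on $[0,t_1]$, with $U_1>0$ independent of $\lambda$ and $a$. As long as $U\le U_1+1$, the variable $y$ is bounded independently of $\lambda$ and $a$. Then \eqref{eq:smallgain} gives $|e|\le m$ and $N=O(1/a)$, after reducing $\lambda$. For large $a$ and $t\ge t_1$, \eqref{eq:iss} makes $U$ decrease whenever $U_1\le U\le U_1+1$. So these bounds persist and Step 1 applies.
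\end{proof}

Without disturbances, one more order is possible and the result is global.

\begin{theorem}\label{th:global}
Let $2\le r\le4$ and let $\mathcal I\subset(0,\infty)$ be compact. There are $\varepsilon>0$ and a rational function $Z$, with $Z=1$ for $r\le3$, such that
\begin{equation}\label{eq:design4}
C(s)=\Big(\frac{s+\varepsilon}{s+a}\Big)^{r-1}Z(s/a)
\end{equation}
is admissible for all $a>\varepsilon$, and both $\hat x_0(\tau)$ and $\hat x_{\mathrm{HB}}(\tau)$ tend to zero uniformly on $\mathcal I$ as $a\to\infty$.
\end{theorem}
\begin{proof}
\emph{Step 1: admissibility.} For $r\le3$ use Lemma~\ref{le:test}. For $r=4$ take
\[
Z(s)=\prod_{k=1}^N\frac{s+2^k\Omega}{s+2^k(1+\beta/8)\Omega},\qquad\Omega\ge1,
\]
with $N$ so large that $Z(0)\le\kappa_0/2$. Summing the phases of the factors gives
\[
0\le\arg Z(i\omega)\le\tfrac\beta8\min\{4,\omega\}\le3\arctan\omega .
\]
At frequency $a\omega$, the first factor of \eqref{eq:design4} has phase less than $\frac{3\pi}2-3\arctan\omega$. This is at most $\beta/2$ for $\omega$ beyond some $\omega_0$. Choose $\Omega$ such that $|Z(i\omega)|\le\kappa_0$ for $\omega\le\omega_0$. Lemma~\ref{le:test} then applies.

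Write $C=\delta(s+\varepsilon)^{r-1}\Phi$, where $\delta=Z(0)a^{1-r}$ and $\Phi$ is a fixed stable function of $s/a$ with $\Phi(0)=1$. Put
\[
y_0=(\partial+\varepsilon)^{r-2}x,\qquad y=\dot y_0+\varepsilon y_0,\qquad \tilde y=\sigma/\delta=\Phi y,\qquad X=(x,\dots,x^{(r)}).
\]

\emph{Step 2: a multiplier.} Let $B(s)=(1+\theta s)(s+\varepsilon)^{r-2}$ with a fixed ratio $\theta/\tau>p_r/p_{r-1}$. For $r=4$ require also $\theta/\tau<p_2/p_1$, which is possible as $Q$ is Hurwitz. For $r=2,3,4$, the quantity $\Real\big(B(i\omega)\overline{i\omega q(i\omega)}\big)$ equals, respectively,
\begin{equation}\label{eq:pr}
\begin{gathered}
(\theta q_0-q_1)\omega^2,\qquad (q_0+O(\varepsilon))\omega^2+(\theta q_1-q_2+O(\varepsilon))\omega^4,\\
(2\varepsilon q_0+O(\varepsilon^2))\omega^2+(q_1-\theta q_0+O(\varepsilon))\omega^4+(\theta q_2-q_3+O(\varepsilon))\omega^6 .
\end{gathered}
\end{equation}
Fix $\varepsilon$ such that all these coefficients are positive and $\theta\varepsilon<1$ on $\mathcal I$. Constants below are uniform in $\tau\in\mathcal I$, in large $a$, and in the solution, unless stated otherwise.

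\emph{Step 3: the limit system.} We show that $X=0$ is globally asymptotically stable for
\begin{equation}\label{eq:limit}
q(\partial)\ddot x=-Kv,\qquad v\in\Sign(y).
\end{equation}
The system with state $(\dot x,\dots,x^{(r)})$ and input $q(\partial)\ddot x$ is controllable. By \eqref{eq:pr} and the Kalman--Yakubovich--Popov lemma~\cite{ylg}, some quadratic form $V$ in this state satisfies
\[
\dot V\le q(\partial)\ddot x\cdot B(\partial)\dot x-\kappa\ddot x^2 .
\]
The polynomial $sq+kB$ is Hurwitz for small $k>0$, and by \eqref{eq:pr} it has no imaginary roots for any $k>0$. So the feedback $q(\partial)\ddot x=-B(\partial)\dot x$ is stabilizing. Integration along its solutions shows that $V$ is positive definite.

We have $B(\partial)\dot x=\theta\dot y+(1-\theta\varepsilon)\dot y_0$. Since $\dot y_0=y-\varepsilon y_0$ and $\Sign$ is monotone, almost everywhere
\begin{equation}\label{eq:zf}
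v\dot y=\partial|y|,\qquad v\dot y_0\ge\partial|y_0| .
\end{equation}
Hence $U=V+K\theta|y|+K(1-\theta\varepsilon)|y_0|$ is positive definite and proper in $X$, and $\dot U\le-\kappa\ddot x^2$. This gives stability and boundedness. Barbalat's lemma gives $\ddot x\to0$, and interpolation between derivatives gives $x^{(k)}\to0$ for $1\le k\le r$. If $x\not\to0$, then $y$ would keep a strict sign on arbitrarily long intervals. By \eqref{eq:limit} this contradicts the boundedness of $q(\partial)\dot x$.

\emph{Step 4: derivative bounds for the actual loop.} With $H=(s+\varepsilon)^{r-1}\Phi/q$ we have $q(\partial)\ddot x=-K\frac s{s+\delta H}v$. Here $H(0)>0$ and $\|(H-H(0))/s\|_1\le c$. Setting $S=s/(s+\delta H(0))$, so that $\|S\|_1=2$, we find
\[
\frac s{s+\delta H}=S\Big(1+\delta S\,\frac{H-H(0)}s\Big)^{-1}.
\]
For large $a$ this has gain at most $3$. Thus every solution eventually satisfies $|x^{(k)}|\le c$ for $2\le k\le r+1$, and so $|\ddot y|\le c$. We also have $|\Phi'(0)|+\|(\Phi-1)/s\|_1\le c/a$ and $\|(\Phi-1-\Phi'(0)s)/s^2\|_1\le c/a^2$. Eventually, therefore,
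\begin{equation}\label{eq:close}
|\ddot{\tilde y}|\le c,\qquad|\dot{\tilde y}-\dot y|\le c/a,\qquad|\tilde y-y|\le c(1+|\dot y|)/a .
\end{equation}

\emph{Step 5: every solution returns to a fixed ball.} Consider the stable function
\[
\Pi=\frac{s(1+\theta s)}{s+\varepsilon}\,\frac G\delta=\frac{B\Phi}{sq+C},\qquad \frac1\Pi=\frac{sq}{B\Phi}+\delta\,\frac{s+\varepsilon}{1+\theta s}.
\]
For $|\omega|\le1$ and large $a$, \eqref{eq:pr} gives $\Real(1/\Pi)\ge\kappa(\omega^2+\delta)$, while $|1/\Pi|^2\le c(\omega^2+\delta^2)$. For $|\omega|\ge1$, the function $\Pi$ converges uniformly to $B/(sq)$, whose real part is at least $\kappa/\omega^2$. Hence
\begin{equation}\label{eq:fdi}
\Real\Pi(i\omega)\ge\frac\kappa{1+\omega^2}-\eta_a\quad\text{for all }\omega,\qquad \eta_a\to0 .
\end{equation}
Let $\dot{\tilde y}_0=\tilde y-\varepsilon\tilde y_0$. Then $\theta\dot{\tilde y}+(1-\theta\varepsilon)\dot{\tilde y}_0=-K\Pi v$, and \eqref{eq:zf} holds for $\tilde y,\tilde y_0$. So for each solution, $\int_0^tv\,\Pi v$ is bounded above in $t$. Apply Parseval's identity and \eqref{eq:fdi} to $v$ truncated at $t$. For $\bar v=\frac1{s+1}v$ this gives
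\[
\limsup_{t\to\infty}\frac1t\int_0^t\bar v^2\le\eta_a/\kappa .
\]
On a unit interval without zeros of $\sigma$, $\bar v$ is $\pm1$ plus a multiple of $e^{-t}$, so $\int\bar v^2$ exceeds a positive absolute constant. For large $a$, there are thus arbitrarily large $k$ such that $\sigma$ vanishes both in $[k,k+1]$ and in $[k+2,k+3]$. Between these zeros is a time $t_*$ with $\dot{\tilde y}(t_*)=0$. By \eqref{eq:close}, $y$ and $\dot y$ are bounded by a constant at $t_*$. With Step 4 we get $|X(t_*)|\le c$.

\emph{Step 6: conclusion.} We use the following robustness result~\cite[Thm.~7.12, Lemma~7.20]{gst}. Suppose $0$ is globally asymptotically stable for an upper semicontinuous inclusion with nonempty compact convex values. Then, for each ball and each $\eta>0$, there is $\rho>0$ such that all solutions from that ball satisfy $\limsup|X|\le\eta$, even under errors of size $\rho(1+|X|)$ in the argument and in the value of the right-hand side.

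By \eqref{eq:loop} and \eqref{eq:close}, after $t_*$ the actual loop is such a perturbation of \eqref{eq:limit}, with $\rho=O(1/a)$. A small change of $\tau$ is a perturbation of the same kind. A finite cover of $\mathcal I$ gives the claim for $\hat x_0$.

Finally, the multiplier $s(1+\theta s)/(s+\varepsilon)$ has positive real part at $s=i\omega\ne0$. So $G(i\omega)<0$ implies $\Real\Pi(i\omega)<0$, and such frequencies tend to infinity by \eqref{eq:fdi}. As $|C(i\omega)|\le1$, we obtain $\hat x_{\mathrm{HB}}\to0$.
\end{proof}

\begin{remark}
For $r=2$, \eqref{eq:design4} is the manifold of~\cite{source}, with $F=-a$, $g=a-\varepsilon$, $h=-1$. For large $a$, Theorem~\ref{th:global} thus confirms the reduction predicted there for all exact solutions.
\end{remark}

\subsection{Limits of Chattering Reduction}
The next theorem shows that Theorem~\ref{th:three} is sharp in $r$. Its constant does not depend on the order of the DSM.

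\begin{theorem}\label{th:four}
Let $r\ge4$ and $P(i\nu)\ne1$ for $\nu>0$, which is automatic for $r=4$. There is $c=c(P)>1$ with the following property. For every admissible DSM and every $T>0$, there are $\tau\in[T/c,T]$ and a periodic disturbance with $|d|\le(1-1/c)K$ such that the loop has a periodic solution with period at most $cT$, two switchings per period, and
\[
\max|x|\ge KT/c .
\]
\end{theorem}
\begin{proof}
By scaling, let $K=1$. It suffices to show that every sequence of admissible DSMs $C_n$ has a subsequence with such solutions, for which $\tau$ stays in a compact subset of $(0,\infty)$, the periods are bounded, and $\max|x|$ and $1-\|d\|_\infty$ are bounded below. Uniform constants then follow by contradiction, and arbitrary $T$ by rescaling time. We pass to subsequences without renaming them. Harmonic indices $j$ are odd.

\emph{Step 1: the harmonics of a regular frequency.} Let $\omega$ be $L$-regular and $\nu=\tau\omega\ge\nu_1>0$. For $3\le j\notin\Lambda(\omega)$, \eqref{eq:growth} gives
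\[
|C(ij\omega)|\le\min\{Mj^{1/4},\,LMj^{7/2}|C(i\omega)|\}.
\]
Further, $|C(i\omega)|\le LM$ and $|P(ij\nu)|\ge\kappa(j\nu)^r$. Hence there are $J_0,c_1$, depending only on $P,L,\nu_1$, such that
\begin{equation}\label{eq:tail}
|G(ij\omega)|\le c_1j^{5/2-r}|G(i\omega)|\le c_1j^{-3/2}|G(i\omega)|\qquad(j>J_0,\ j\notin\Lambda(\omega)).
\end{equation}
The disturbance will be used to remove harmonics for which we have no bound.

\emph{Step 2: oscillations near a phase crossover.} We claim that there are $\Delta,\gamma>0$, depending only on $P,L,\nu_1$, with the following property. If, in the setting of Step 1, $|\arg(-G(i\omega))|\le\Delta$ modulo $2\pi$, then there is a solution as in Lemma~\ref{le:periodic} with $|d|\le1-\gamma/2$ and $\max|x|\ge|G_x(i\omega)|/2$.

Choose $J\ge J_0$ with $\frac4\pi LJ^{-b}\le\frac14$, and put $\gamma=\Delta^{1+b/2}$. For $|k|\le3\Delta$ let
\[
W(\phi)=\gamma+\max\{\sin(\phi+k),0\}\quad(0<\phi<\pi),\qquad W(\phi+\pi)=-W(\phi).
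\]
Then $W=\sin(\phi+k)+\gamma\sign(\sin\phi)+e(\phi)$. On $(0,\pi)$, the function $e$ has support of length $|k|$, and its height and variation are $O(|k|)$. Its Fourier coefficients thus satisfy
\[
|e_j|\le c\min\{\Delta^2,\Delta/j\}\le c\Delta^{1+b}j^{b-1}.
\]
Obtain $w$ from $W$ by deleting the harmonics with $3\le j\le J$ or $j\in\Lambda(\omega)$. By \eqref{eq:regular}, the deleted part of $e$ is bounded by $c(J\Delta^2+L\Delta^{1+b})$, which is $o(\gamma)$ as $\Delta\to0$. On $(0,\pi)$, the deleted part of $\gamma\sign(\sin\phi)=\frac{4\gamma}\pi\sum j^{-1}\sin j\phi$ is bounded by
\[
\gamma/4+\gamma J\sin\phi\le\gamma/4+\gamma J(W+3\Delta).
\]
For small $\Delta$ it follows that $\gamma/2\le w\le3/2$ on $(0,\pi)$, and so $|d|\le1-\gamma/2$.

Moreover, $w_1=e^{ik}+O(\gamma)$, and $|w_j|\le c\min\{\gamma,\Delta/j\}$ for $j\ge3$. By \eqref{eq:tail},
\[
\sum_{j\ge3}j|\sigma_j|=O(\Delta)|\sigma_1|,\qquad\sum_{j\ge3}|\sigma_j|=o(\Delta)|\sigma_1| .
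\]
We have $\arg\sigma_1=O(\Delta)$ throughout, and $\pm\arg\sigma_1\ge\Delta$ at $k=\pm3\Delta$. For small $\Delta$, Lemma~\ref{le:periodic} with parameter $k$ proves the claim.

\emph{Step 3: $C_n(1)$ is bounded below.} Since $C_n\le M$ on the real axis, $\alpha_n(t_n)\le1$ for some $t_n$ in a fixed compact subset of $(0,\infty)$. Lemma~\ref{le:regular} gives $L$-regular $\omega_n$, also in such a set, with $\psi_n(\omega_n)\le\pi$. The numbers $|C_n(i\omega_n)|$ are bounded above and below. Thus $\vartheta_n(\omega_n,\nu)-\psi_n(\omega_n)$ is less than $\pi/2$ at a fixed small $\nu_1$. By Lemma~\ref{le:phase} and $r\ge4$, it exceeds $\pi/2$ at a fixed large $\nu_2$. By \eqref{eq:phaseG}, $G(i\omega_n)<0$ for some $\tau_n\in[\nu_1/\omega_n,\nu_2/\omega_n]$. Step 2 applies. Here and below, $|G_x(i\omega_n)|$ is bounded below because $\omega_n$, $\tau_n$ and $|C_n(i\omega_n)|$ are bounded.

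\emph{Step 4: $C_n(1)\to0$.} As in Lemma~\ref{le:growth}, $C_n\to0$ locally uniformly for $\Real s>0$. By Hurwitz's theorem, $P-1$ has no zeros there. With the hypothesis on $P$, this makes $Q$ Hurwitz, so $\arg Q(i\nu)$ increases from $0$ to $(r-1)\pi/2$. Let $\omega_n$ be $L$-regular frequencies in a compact subset of $(0,\infty)$ with $\psi_n(\omega_n)\to\psi_*$. Then $C_n(i\omega_n)\to0$. For fixed $\nu$ and $\tau_n=\nu/\omega_n$,
\begin{equation}\label{eq:limphase}
\arg(-G(i\omega_n))\to\psi_*-\arg Q(i\nu)\pmod{2\pi}.
\end{equation}
Suppose that $\psi_*$ has a representative modulo $2\pi$ in $(0,(r-1)\pi/2]$, and use that representative. Fix $\nu_1$ with $\arg Q(i\nu_1)<\psi_*$, take $\Delta$ from Step 2, and then take $\nu\ge\nu_1$ with $|\psi_*-\arg Q(i\nu)|<\Delta$. Step 2 applies for large $n$.

This settles $r\ge5$. For $r=4$, suppose that $\max\{\psi_n,0\}$ does not tend to zero in measure on compact sets. Then Lemma~\ref{le:regular} provides such $\omega_n$ with $\psi_*>0$, and Lemma~\ref{le:phase} gives $\psi_*\le3\pi/2$. So this case is settled as well.

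\emph{Step 5: the remaining case.} Now $r=4$, $C_n(1)\to0$, and $\max\{\psi_n,0\}\to0$ in measure on compact sets. A phase crossover may be absent, so we need better control of the harmonics.

Let $\tilde\psi_n$ be $\psi_n$ truncated to $[-\pi/2,0]$ for $\omega>0$, extended as an odd function. By \eqref{eq:moment} and Lemma~\ref{le:phase}, $\psi_n-\tilde\psi_n$ is uniformly bounded and tends to zero in measure on compact sets. Let $E_n$ be analytic for $\Real s>0$, with $E_n(1)=0$ and with $\Imag E_n$ the Poisson integral of $\psi_n-\tilde\psi_n$. The boundary values of $\Real E_n$ and $\Imag E_n$ have equal $L^2$ norms for harmonic measure at $1$. Hence $E_n(i\omega)\to0$ in measure on compact sets.

The function $\tilde C_n=C_ne^{-E_n}$ has phase $\tilde\psi_n$. The proofs of \eqref{eq:bode} and \eqref{eq:moment} apply to it. The first shows that $\tilde C_n$ is nonincreasing on the real axis. Since $|\arg(s^{1/2}\tilde C_n)|\le\pi/4$, the second works with exponent $3/2$. For $\tilde f_n(\omega)=|\tilde C_n(i\omega)|/\tilde C_n(\omega)$ it gives
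\begin{equation}\label{eq:moment2}
\int_t^{2t}\big(\tilde f_n^{3/2}+\tilde f_n^{-3/2}\big)\frac{\mathrm d\omega}\omega\le c .
\end{equation}
Put $S_n(\omega)=\sum_{j\ge3}j^{-2}\tilde f_n(j\omega)$ and $I_n=\int_1^\Omega\tilde f_n\,\mathrm d\omega/\omega$, where $\Omega\ge2$. Note that $\sum_{j\ge3}j^{-2}=\pi^2/8-1<0.24$. By \eqref{eq:moment2},
\[
I_n\ge\kappa\log\Omega,\qquad\int_1^\Omega S_n\frac{\mathrm d\omega}\omega\le\sum_{j\ge3}\frac{I_n+c\log j}{j^2}\le0.25\,I_n
\]
for a fixed large $\Omega$. The subset of $[1,\Omega]$ where $S_n\le0.28\tilde f_n$ therefore carries at least $3/28$ of the integral $I_n$. By H\"older's inequality and \eqref{eq:moment2}, its measure is bounded below.

For a fixed large $L$, we can thus choose $L$-regular $\omega_n$ in these sets such that $\psi_n(\omega_n)\to\psi_*\in[-\pi/2,0]$ and $E_n(ij\omega_n)\to0$ for each $j\ge1$. A diagonal argument and Fatou's lemma give
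\[
\Big|\frac{C_n(ij\omega_n)}{C_n(i\omega_n)}\Big|\to m_j,\qquad\sum_{j\ge3}\frac{m_j}{j^2}\le0.28 .
\]
For $\tau_n=\nu/\omega_n$ it follows that
\[
\Big|\frac{G(ij\omega_n)}{G(i\omega_n)}\Big|\to\frac{m_j}{j^2}\Big|\frac{Q(i\nu)}{Q(ij\nu)}\Big| .
\]
The last factor is bounded uniformly in $j$ and $\nu$. It tends to $1$ as $\nu\to0$ and to $j^{-3}$ as $\nu\to\infty$. In the same limits, the phase \eqref{eq:limphase} tends to $\psi_*$ and to $\psi_*+\pi/2$, modulo $2\pi$. Fix $\nu$ small if $\psi_*\ge-\pi/4$, and large otherwise. Then the limiting ratios sum over $j\ge3$ to at most $0.29$, and $|\arg(-G(i\omega_n))|\le47^\circ$ for large $n$.

For $|k|\le\sqrt3$, take $W(\phi)=e^{k\phi-2\pi}$ on $(0,\pi)$ and $W(\phi+\pi)=-W(\phi)$. On $(0,\pi)$ its values lie in $[e^{-4\pi},1]$. Its coefficients are
\[
W_j=\frac{2e^{-2\pi}(1+e^{k\pi})}{\pi(j+ik)} .
\]
Thus $j|W_j|\le2|W_1|$, and $\arg W_1$ runs through $[-60^\circ,60^\circ]$. Obtain $w$ by deleting the harmonics $j\in\Lambda(\omega_n)$ with $j>J$. By \eqref{eq:regular}, we can fix $J\ge J_0$ such that $|w-W|\le e^{-4\pi}/2$ and, in \eqref{eq:tail}, $c_1\sum_{j>J}j^{-3/2}\le0.005$. For large $n$ this yields
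\[
\sum_{j\ge3}j|\sigma_j|\le0.6|\sigma_1|,\qquad\sum_{j\ge3}|\sigma_j|\le0.2|\sigma_1| .
\]
Restrict $k$ to the interval on which $\arg\sigma_1$ runs through $[-13^\circ,13^\circ]$. Since $\sin13^\circ>0.2$, Lemma~\ref{le:periodic} applies, with $|d|\le1-e^{-4\pi}/2$ and $|w_1|$ bounded below.
\end{proof}

For the HB amplitude, Theorem~\ref{th:global} is sharp as well.

\begin{theorem}\label{th:five}
Let $r\ge5$. There is $\kappa=\kappa(P)>0$ such that $\hat x_{\mathrm{HB}}(\tau)\ge\kappa K\tau$ for every admissible DSM and every $\tau>0$.
\end{theorem}
\begin{proof}
Rescale to $\tau=1$. For any $N$, \eqref{eq:growth} gives $t\in[N,M^8N]$ with $\alpha(t)\le27/8<7/2$. By Lemma~\ref{le:regular}, there is $\omega_1\in[N/L,LM^8N]$ with $\psi(\omega_1)\le7\pi/4$ and $|C(i\omega_1)|\le LM$, where $L$ depends only on $P$. By Lemma~\ref{le:phase}, we can fix $N=N(P)$ such that $\vartheta(\omega_1,\omega_1)>9\pi/4$.

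Thus $\vartheta(\omega,\omega)-\psi(\omega)$, which vanishes at $\omega=0$, equals $\pi/2$ at some $\omega<\omega_1$. There $G(i\omega)<0$ by \eqref{eq:phaseG}. The complex numbers $C$ and $C+P-1$ are orthogonal at $i\omega$, so $|C+P-1|\le|P-1|$. Hence $|G_x(i\omega)|\ge1/(\omega|P(i\omega)-1|)$, which is bounded below for $\omega\le LM^8N$.
\end{proof}

An HB solution need not correspond to an exact one. For sufficiently many equal lags, we can dispense with both the approximation and the disturbance.

\begin{theorem}\label{th:exact}
There are absolute constants $r_0$ and $c$ such that the following holds for $P(s)=(1+s)^r$, $r\ge r_0$. For every admissible DSM and every $T>0$, there is $\tau\in[T/c,T]$ such that the loop with $d=0$ has a periodic solution with $\max|x|\ge5^{-r/2}KT/c$.
\end{theorem}
\begin{proof}
Let $r\ge3$. All constants in this proof are absolute. The curve $\Gamma$ is simple and joins $0$ to infinity. Its smallest point on the positive real axis is $k_*=1+\sec^r(\pi/r)\le9$, which it reaches from the lower half-plane. We have $C(0)\le k_*$. Otherwise $P(s)-1+C(0)$ would have a root with $\Real s>0$, and \eqref{eq:adm} would fail for large $\tau$.

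We first show that $C$ omits $\Gamma$ on the open first quadrant. The number of preimages of a nonreal point of $\Gamma$ is a winding number of the image of the boundary. In computing it, we may replace the path $C([0,\infty])$ by the segment from $C(0)$ to $1$. By \eqref{eq:adm}, the resulting closed curve meets $\Gamma$ at most in $k_*$. Its winding number is thus constant on each component of $\Gamma\setminus\{k_*\}$. It vanishes on both, since one is unbounded and the other contains $0$, which $C$ omits. The real points of $\Gamma$ are omitted because $C$ is an open map.

It follows that $C(t)\le k_*$ for all $t>0$. Otherwise $C$ would pass downwards through $k_*$ at a real point. The image of a small upper half-disc about that point would contain points of $\Gamma$ preceding $k_*$.

A zero-free univalent function $\varphi$ on the unit disc satisfies
\[
|\varphi(\zeta)|\le|\varphi(0)|\Big(\frac{1+|\zeta|}{1-|\zeta|}\Big)^2,\qquad\int_0^{2\pi}|\varphi(e^{i\phi})|^{2/5}\,\mathrm d\phi\le c|\varphi(0)|^{2/5}
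\]
by the theorems of Koebe and Prawitz. Both bounds pass to subordinate functions~\cite{duren,durenuni}. Since $\mathbb C\setminus\Gamma$ is simply connected and omits $0$, they apply to $C$ and $1/C$ on the quadrant, with any of the points $je^{i\pi/4}$ as center. With $A=|C(e^{i\pi/4})|$ we obtain $|C(je^{i\pi/4})|\le j^4A$ for $j\ge1$, and
\[
\int_1^2|C(ij\omega)|^{2/5}\mathrm d\omega\le c(j^4A)^{2/5},\qquad\int_1^2\big(|C(i\omega)|^{-2/5}+C(\omega)^{-2/5}\big)\mathrm d\omega\le cA^{-2/5}.
\]
As $C(\omega)\le9$, this gives $A\le c$. As $\sum j^{-6/5}<\infty$, there is $\omega_0\in[1,2]$ with $|C(i\omega_0)|\ge A/c$ and $|C(ij\omega_0)|\le cj^7A$ for all $j\ge1$. Let the positive integer $m$ maximize $|C(im\omega_0)|/m^8$. Then $m\le c$, and $\omega=m\omega_0$ satisfies
\[
1\le\omega\le c,\qquad|C(i\omega)|\le c,\qquad|C(ij\omega)|\le j^8|C(i\omega)|\quad(j\ge1).
\]

Let $\tau=\nu/\omega$ with $1\le\nu\le2$. For large $r$, we have $|C(ij\omega)-1|\le|P(ij\nu)|/10$ for all $j\ge1$, and hence
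\[
\sum_{j\ge3}\Big|\frac{G(ij\omega)}{G(i\omega)}\Big|\le2\sum_{j\ge3}j^7\Big(\frac2{1+j^2}\Big)^{r/2}\le\frac34 .
\]
As $\nu$ goes from $1$ to $2$, the phase of $G(i\omega)$ changes by at least $r(\arctan2-\pi/4)-1$, which exceeds $3\pi$ for large $r$. On a subinterval, $\arg(-G(i\omega))$ thus stays in $[-\pi/4,\pi/4]$ modulo $2\pi$ and passes from one endpoint to the other. Apply Lemma~\ref{le:periodic} with parameter $\nu$ and $w=K\sign(\sin\phi)$. This gives a solution with $d=0$, $\tau\in[1/c,2]$ and $\max|x|\ge K|G_x(i\omega)|\ge5^{-r/2}K/c$. Rescaling time completes the proof.
\end{proof}

\begin{remark}
The lower bounds depend on the equivalent control and on requiring \eqref{eq:adm} for every $\tau$. They do not apply to compensators designed for a known actuator. They concern the worst case over solutions, and the periodic solutions are not claimed to be stable. The upper bounds are not claimed to be uniform as $\tau\to0$ or $\tau\to\infty$, and they assume noise-free measurement.
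\end{remark}

\section{Example}\label{sec:example}
We apply the results analytically to $P(s)=(1+s)^r$ and $\mathcal I=[0.01,0.1]$, the range spanned by the examples in~\cite{source}.

For $r=3$, the static manifold has $\hat x_{\mathrm{HB}}=9K\tau/(2\pi)$. Since $q(s)=3\tau+3\tau^2s+\tau^3s^2$, the condition $b_0>\varepsilon b_1>0$ in the proof of Theorem~\ref{th:three} reduces to $\varepsilon\tau<3/2$. Thus
\[
C(s)=\frac{(s+\lambda)(s+10)^2}{(s+a)^3},
\]
with small $\lambda$ and large $a$, makes $\hat x(\tau,D,R)$ arbitrarily small on $\mathcal I$ for any prescribed $D<K$ and $R$.

For $r=4$, the design \eqref{eq:design4} makes the undisturbed chattering arbitrarily small, and any $\theta/\tau\in(1/4,3/2)$ serves in the multiplier. It uses all of the available $270^\circ$ of lead. Over a wide band $G$ then behaves like a double integrator, on which a disturbance can sustain an oscillation as in Step 2 of the proof of Theorem~\ref{th:four}.

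For $r=5$, the natural continuation would be $C(s)=(s+\varepsilon)^4/(s+a)^4$. Here $C(a)/C(\varepsilon)\sim(a/\varepsilon)^4/256$, which violates \eqref{eq:growth}, so this DSM is not admissible for large $a/\varepsilon$. By Theorem~\ref{th:five}, no admissible replacement of any order makes the HB amplitude arbitrarily small.

\section{Conclusion}\label{sec:conclusion}
We determined the reach of linear DSMs with equivalent control for an integrator with an all-pole actuator, when the stability constraints must hold for every time constant. With disturbances up to any bound below the relay gain, motions along the manifold can be made arbitrarily small on compact ranges of time constants up to actuator order three. This fails for order four and, under a genericity condition, for all higher orders. Without disturbances, all solutions can be made small up to order four, which is the precise limit for the HB amplitude.

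Two questions remain open. One is whether Theorem~\ref{th:exact} holds from $r=5$ on and for general $P$. The other is whether Theorem~\ref{th:four} holds for every positive disturbance bound, since our proof uses a bound close to $K$.

\end{document}
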